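\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\title{The Number of Averaging Rounds Needed for\\ Distributed Robust Subspace Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network can compute a PCA subspace by averaging once. We determine how many times it must average to solve Robust Subspace Recovery (RSR). In each round the network obtains the exact averages of $m$ adaptively chosen continuous functions of the data points. The inliers lie on a $d$-dimensional subspace of $\R^D$, where $2\le d\le D/2$, and the outliers are adversarial. We show that the number of rounds needed to reach a small error $\epsilon$ is, up to absolute constants and uniformly in $m$,
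\[
1+\Big(1+\frac{dD}{m}\Big)\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)+d^{-1}\log m}.
\]
In particular, no continuous additive statistic of fixed size can play the role of the covariance matrix in RSR. We give a trimmed PCA iteration that sends $dD$ numbers per round and has worst-case error $T^{-(1-o(1))T}$ after $T$ rounds. No protocol with a fixed message size is asymptotically faster by more than the factor $1+5/(d-1)$.
\end{abstract}

\section{Introduction}

Many distributed algorithms are built on one operation, in which the network averages vectors held by its nodes. This can be done by gossip \cite{gossip} or along a spanning tree, and it needs no central processor. Principal Component Analysis (PCA) uses this operation only once, because the covariance matrix is itself an average.

Robust Subspace Recovery (RSR) seeks the subspace of the inliers in a dataset that also contains outliers \cite{overview}. Huroyan and Lerman \cite{HL} developed distributed versions of three RSR algorithms: GMS \cite{gms}, Reaper \cite{reaper} and FMS \cite{fms}. Their Reaper and FMS repeat distributed PCA on reweighted data. Their consensus algorithm for GMS exchanges a $D\times D$ matrix in every iteration, and they suggest, without a guarantee, sending only $d$ eigenvectors instead. We ask whether the repetition is necessary, and how the number of repetitions depends on the size of the messages.

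The known guarantees for iterative RSR methods with adversarial outliers give linear convergence. Examples are thresholded PCA \cite{torp}, geodesic gradient descent \cite{ML} and, most recently, FMS with dynamic smoothing \cite{LLMZ}. Some reweighting schemes for sparse recovery and regression converge superlinearly \cite{DDFG,PKV}, but only in a neighborhood that shrinks with the smallest nonzero residual. Lower bounds on interaction are known for learning with private or few-bit messages \cite{DF}, and for linear queries in sparse recovery and element extraction \cite{DIPW,IPW,CS}. We are not aware of a lower bound on rounds for RSR.

This work answers both questions. On the algorithmic side, we obtain a superlinear rate that holds uniformly over all configurations of outliers, up to the fraction at which the subspace stops being identifiable. Our main result is a nearly matching lower bound, which holds although the averages are exact real numbers. Since rounding hides nothing in this model, the proof has to construct datasets with different subspaces whose averages agree exactly in every round. Together the bounds single out $dD$, the size of $d$ eigenvectors, as the critical message size. Smaller messages increase the number of rounds proportionally, and larger ones help only through $d^{-1}\log m$.

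In \S\ref{sec:model} we describe the model and state the main theorem. The algorithm appears in \S\ref{sec:alg} and the lower bounds in \S\ref{sec:lower}. All proofs are in Appendix~\ref{app}.

\section{Averaging Protocols for RSR}
\label{sec:model}

\subsection{The Data Model}
Fix integers $2\le d<D$ and numbers $0<\beta<\lambda<1/d$, and set
\[
g=\lambda-\beta,\qquad \gamma=\min(\beta,\,1/d-\lambda).
\]
Each node can normalize its own points, so we take a dataset to be a finite multiset in the unit sphere $\bS\subset\R^D$. We denote its empirical probability measure by $\mu$ and write $\mu(f)=\int f\,d\mu$. The orthoprojector onto a subspace $L$ is $P_L$. The largest principal angle between two $d$-subspaces is $\theta(L,L')$, so that $\|P_L-P_{L'}\|=\sin\theta(L,L')$.

\begin{definition}
A dataset is \emph{admissible} for the $d$-subspace $L$ if
\[
\mu(\bS\setminus L)\le\beta\qquad\text{and}\qquad \int_L xx^T\,d\mu\succeq\lambda P_L .
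\]
\end{definition}

Nothing is assumed about the positions of the outliers or about the partition of the data among the nodes. The condition $\beta<\lambda$ cannot be relaxed in general. Indeed, suppose that $\lambda<\min(\beta,1/(d+1))$. Put a mass slightly above $\lambda$ on each of $e_2,\dots,e_{d+1}$ and the rest on $e_1$. This dataset is admissible for two different coordinate subspaces (compare \cite[Example 1]{ML}).

\subsection{The Communication Model}

\begin{definition}
An \emph{averaging protocol} with $T$ rounds and message size $m$ runs as follows. In round $t$ it chooses a continuous map $\phi_t:\bS\to\R^m$, as an arbitrary function of the earlier averages, and receives the exact average $\mu(\phi_t)$. It then outputs a $d$-subspace $\hat L$. Its \emph{error} is the supremum of $\|P_{\hat L}-P_L\|$ over all $L$ and all datasets, of any size, that are admissible for $L$.
\end{definition}

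With exact distributed PCA, the distributed Reaper and FMS of \cite{HL} are averaging protocols with $m=D(D+1)/2$. So is the reweighted least squares iteration for GMS. Some regularity of $\phi_t$ has to be assumed, because a single function with rationally independent values encodes the whole of $\mu$ in one average.

Let $T^*(\epsilon,m)$ be the least number of rounds of a protocol with message size $m$ and error at most $\epsilon$.

\begin{theorem}\label{th:main}
Assume $2\le d\le D/2$. There is $\epsilon_0=\epsilon_0(D,\beta,\lambda)>0$ such that for all $\epsilon\le\epsilon_0$ and all $m\ge1$, the number $T^*(\epsilon,m)$ lies between two positive absolute constants times
\[
1+\Big(1+\frac{dD}{m}\Big)\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)+d^{-1}\log m}.
\]
Furthermore, for every fixed $m\ge dD$, as $\epsilon\to0$,
\begin{equation}\label{eq:const}
\frac{d-1}{d+4}-o(1)\ \le\ T^*(\epsilon,m)\,\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)}\ \le\ 1+o(1).
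\end{equation}
\end{theorem}

The theorem follows from the four bounds of \S\ref{sec:alg} and \S\ref{sec:lower}, which hold for all $2\le d<D$. It is proved in \S\ref{app:main}.

\section{Distributed Trimmed PCA}
\label{sec:alg}

We describe the algorithm in \S\ref{sec:desc}, state its guarantees in \S\ref{sec:prop} and consider large messages in \S\ref{sec:large}.

\subsection{The Algorithm}
\label{sec:desc}
Set
\[
\zeta=\sqrt{\beta/\lambda},\qquad \kappa=1-\zeta,\qquad q=\frac{1+\zeta}{2},\qquad \Gamma=13g^{-3/2}.
\]
Let $\psi$ be the continuous function that equals $1$ on $[0,1]$, equals $0$ on $[1+\kappa,\infty)$ and is linear in between. For a subspace $L'$ and a radius $r>0$, define a window and its covariance by
\[
w_{L',r}(x)=\psi\big(\angle(x,L')/r\big),\qquad \Sigma_{L',r}=\int w_{L',r}(x)\,xx^T\,d\mu .
\]
Alternating between trimming and PCA is a familiar strategy; see \cite{torp}. Our rate comes from the choice of the radii. Each iteration first tries a window much narrower than the current error bound. If this window holds enough mass, one step of subspace iteration is taken. Otherwise the algorithm falls back on a wide window and full PCA.

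\begin{algorithm}[htbp]
\caption{Distributed trimmed PCA}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $d,\beta,\lambda$ and a shrinking factor $0<\alpha\le1/(2\Gamma)$
\STATE \textbf{Set:} $L_0=$ the span of the top $d$ eigenvectors of $\int xx^Td\mu$, and $r_0=\pi/4$
\FOR{$j=0,1,2,\dots$}
\STATE Let $U_j\in\R^{D\times d}$ be an orthonormal basis of $L_j$
\STATE Compute the averages $\mu(w_{L_j,\alpha r_j})$ and $\Sigma_{L_j,\alpha r_j}U_j$
\IF{$\mu(w_{L_j,\alpha r_j})\ge1-\beta$}
\STATE \emph{Accept:} $L_{j+1}=$ the range of $\Sigma_{L_j,\alpha r_j}U_j$, and $r_{j+1}=\Gamma\alpha r_j$
\ELSE
\STATE \emph{Reject:} $L_{j+1}=$ the span of the top $d$ eigenvectors of $\Sigma_{L_j,r_j}$, and $r_{j+1}=qr_j$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Properties of the Algorithm}
\label{sec:prop}
Since $U_j^T\Sigma_{L_j,\alpha r_j}U_j$ is symmetric, an accepted iteration averages $d(D-d)+d(d+1)/2+1\le dD$ numbers. It thus takes one round with $m=dD$, and it costs $O(dD)$ operations per data point. A rejected iteration, or the initialization, takes at most $D$ such rounds. The next theorem shows that rejections are rare. It is proved in \S\ref{app:alg}.

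\begin{theorem}\label{th:alg}
On every admissible dataset, Algorithm~\ref{alg} satisfies $\theta(L_j,L)\le r_j\le q^j$ for all $j$, and it rejects at most $19/(g^2\alpha)$ times in total. Consequently, for $T\ge3$ there is a protocol with $T$ rounds, message size $dD$ and error at most
\begin{equation}\label{eq:upper}
\Big(\frac{710\,D\log T}{g^{7/2}\,T}\Big)^{T}.
\end{equation}
\end{theorem}

The reason is that a rejection requires outlier mass of order $\alpha$ at the current distance scale from $L$, while the total outlier mass over all scales is at most $\beta$. A similar accounting gives the $\log/\log\log$ bound for Newton's method in fractional optimization \cite{radzik}.

\subsection{Large Messages}
\label{sec:large}
When $m$ is very large, it is better to test many hyperplanes at once. The following bound is proved in \S\ref{app:large}.

\begin{proposition}\label{pr:large}
For $m\ge D^2$ and $T\ge1$, there is a protocol with $T$ rounds, message size $m$ and error at most $\sqrt D\,\big(9g^{-1/2}(D/m)^{1/d}\big)^{T-1}$.
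\end{proposition}

\section{Lower Bounds}
\label{sec:lower}

\subsection{Bounds for Arbitrary Protocols}
The main lower bound is proved in \S\ref{app:lower}.

\begin{theorem}\label{th:lower}
There is $c_d>0$, depending only on $d$, such that every protocol with $T\ge1$ rounds and message size $m$ has error at least
\[
\bigg(\frac{c_d\,\gamma^4}{T^{(d+4)/(d-1)}\;m^{3/(d-1)}}\bigg)^{T}.
\]
\end{theorem}

For $T=1$, an additive statistic that locates $L$ within $\epsilon$ must have at least a constant times $\epsilon^{-(d-1)/3}$ entries. No finite number of rounds gives exact recovery on all admissible datasets, however small $\beta$ is.

The proof builds a resisting oracle in the sense of \cite{NY}. The oracle keeps the inliers spread over a thin slab, which it narrows in each round. Averages over a subspace of dimension $d\ge2$ vary smoothly with the subspace. This is the classical smoothing property of Radon transforms \cite{natterer}. Hence a few outliers can cancel the effect of moving the inliers. Points at which the queried functions are unusually large are given up as outliers, in the spirit of \cite{DV}.

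For small messages we use a volume argument, similar to that of \cite{DIPW}. It appears in \S\ref{app:small}.

\begin{proposition}\label{pr:small}
Every protocol with $T\ge1$ rounds and message size $m$ has error at least $\frac18\big(\gamma/(20T)\big)^{mT/(d(D-d))}$.
\end{proposition}

\subsection{Scope of the Bounds}
The consensus algorithm for GMS in \cite{HL} sends nonlinear functions of the local datasets, but this does not avoid the lower bounds. Consider a complete network with $K$ nodes, a step-size $c/K$ and a fixed number of local Lyapunov iterations. Let node $k$ hold a fixed set $\mathcal Y$ that satisfies the two-subspaces criterion of \cite{HL}, together with $n$ copies of a point $x_k$. Its message is then a continuous function of $x_k$, determined by the earlier network averages of the messages. So these averages are those of an averaging protocol on $\{x_k\}$, and our bounds apply to any subspace computed from them. The set $\mathcal Y$ changes $\beta$ and $\lambda$ by only $O(|\mathcal Y|/n)$.

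Our results concern noiseless inliers and deterministic protocols. They do not apply to methods that transmit randomly sampled points. The hard datasets depend on the protocol and may be very large. We have not closed the gap between the two constants in \eqref{eq:const}, or between the exponents $1/d$ and $3/(d-1)$ of $m$.

\appendix
\section{Supplementary Details}
\label{app}

\subsection{Proof of Theorem \ref{th:alg}}
\label{app:alg}

\subsubsection{Preliminary lemma}
Fix a dataset that is admissible for $L$, and write $\delta(x)=\dist(x,L)$.

\begin{lemma}\label{lem:window}
Let $w:\bS\to[0,1]$ and $\Sigma=\int w\,xx^Td\mu$.
\begin{enumerate}
\item[(a)] If $\mu(w)\ge1-\beta$, then $\Sigma\succeq gP_L$.
\item[(b)] Suppose that $w=1$ on $L\cap\bS$. Let $L'$ be spanned by top $d$ eigenvectors of $\Sigma$, and let $\theta=\theta(L',L)$. Then
\[
\theta<\pi/4,\qquad \lambda\sin^22\theta\le\mu(w\delta^2),\qquad \lambda\sin2\theta\le2\mu(w\delta).
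\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $\int_L(1-w)xx^Td\mu\preceq\beta P_L$.

For (b), assume $\theta>0$. The principal vectors give unit vectors $u\in L$ and $v\in L^\perp$ such that
\[
a=u\cos\theta+v\sin\theta\in L',\qquad b=-u\sin\theta+v\cos\theta\in L'^\perp.
\]
Thus $a^T\Sigma b=0$ and $a^T\Sigma a\ge b^T\Sigma b$. Put $z=z_1+iz_2=\langle x,u\rangle+i\langle x,v\rangle$. Since $e^{-i\theta}z=\langle x,a\rangle+i\langle x,b\rangle$, the number $e^{-2i\theta}\mu(wz^2)$ is real and nonnegative.

The points of $L$ contribute to $\mu(wz^2)$ a real number that is at least $\lambda$. The other points contribute a number of modulus at most $\beta<\lambda$. Hence $\mu(wz^2)$ has positive real part, and $\theta<\pi/4$. Taking imaginary parts gives
\[
\lambda\sin2\theta\le\int_{\bS\setminus L}w\,\big(2z_1z_2\cos2\theta-(z_1^2-z_2^2)\sin2\theta\big)\,d\mu .
\]
Maximizing over $z_1\in\R$ bounds the bracket by $z_2^2/\sin2\theta$. Since $|z|\le1$, the bracket is also at most $2|z_2|$. Finally, $|z_2|\le\delta(x)$.
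\end{proof}

\subsubsection{Conclusion of Theorem \ref{th:alg}}
Write $\theta_j=\theta(L_j,L)$. Note that $r_{j+1}\le qr_j$, because $\Gamma\alpha\le1/2\le q$. We show by induction that
\begin{equation}\label{eq:inv}
\theta_j\le r_j\qquad\text{and}\qquad \theta_j\le\frac{\pi}{g}\int_{\{\delta\le6r_j\}}\delta\,d\mu .
\end{equation}
For $j=0$ this follows from Lemma~\ref{lem:window}(b) with $w=1$, since $\theta\le\frac\pi4\sin2\theta$ on $[0,\pi/4]$.

\textit{Step 1:} \textbf{A rejected iteration.} The window $w=w_{L_j,r_j}$ equals $1$ on $L\cap\bS$. On its support, $\angle(x,L)\le(2+\kappa)r_j$. By concavity of $t\mapsto\sin\min(t,\pi/2)$, we have $\delta\le(1+\kappa/2)\sin2r_j$ there. Since $\zeta(1+\kappa/2)\le q$, Lemma~\ref{lem:window}(b) gives
\[
\sin2\theta_{j+1}\le q\sin2r_j\le\sin2qr_j .
\]
Hence $\theta_{j+1}\le r_{j+1}$. The lemma also gives $\theta_{j+1}\le\frac{\pi}{2\lambda}\mu(w\delta)$, and $\delta\le3r_j\le6r_{j+1}$ on the support of $w$. This proves \eqref{eq:inv} for $j+1$.

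\textit{Step 2:} \textbf{An accepted iteration.} Let $r=\alpha r_j$, $w=w_{L_j,r}$ and $\Sigma=\Sigma_{L_j,r}$. By Lemma~\ref{lem:window}(a), $\Sigma\succeq gP_L$. Choose a unit vector $z\perp L_j$ with $\|P_Lz\|=\sin\theta_j$. Then $g\sin^2\theta_j\le z^T\Sigma z\le4r^2$. On the support of $w$ we therefore have
\[
\delta\le2r+\sin\theta_j\le4r/\sqrt g\le r_{j+1}.
\]
Next, $U_j^T\Sigma U_j\succeq g\cos^2\theta_j\,I\succeq(g/2)I$. So $\Sigma U_j$ has rank $d$, and each unit vector in its range equals $\Sigma U_ja$ with $\|a\|\le2/g$. The distance of this vector from $L$ is at most $\mu(w\delta)\|a\|$. Thus
\[
\theta_{j+1}\le\frac\pi2\sin\theta_{j+1}\le\frac\pi g\,\mu(w\delta)\le\frac{4\pi r}{g^{3/2}}\le r_{j+1},
\]
and \eqref{eq:inv} follows for $j+1$.

\textit{Step 3:} \textbf{The number of rejections.} If $\theta_j\le\alpha r_j$, the narrow window equals $1$ at all inliers and the iteration is accepted. So each rejection has $\theta_j/r_j>\alpha$. By \eqref{eq:inv} and the geometric decay of $r_j$,
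\[
\sum_j\frac{\theta_j}{r_j}\le\frac\pi g\int_{\bS\setminus L}\ \sum_{j:\,r_j\ge\delta(x)/6}\frac{\delta(x)}{r_j}\,d\mu\le\frac{6\pi\beta}{g(1-q)}\le\frac{19}{g^2}.
\]
The last inequality uses $1-q\ge g/(4\lambda)$ and $\beta\lambda<1/4$.

\textit{Step 4:} \textbf{The error after $T$ rounds.} We may assume that \eqref{eq:upper} is less than $1$. Take $\alpha=20D\log T/(g^2T)$, so that $1/T\le\Gamma\alpha\le1/2$. The initialization and the rejections use at most
\[
D\big(1+19/(g^2\alpha)\big)\le T/\log T
\]
rounds. Every other round multiplies $r_j$ by $\Gamma\alpha$. The last computed subspace thus has error at most $(\Gamma\alpha)^{T-T/\log T}\le(e\Gamma\alpha)^T$, which implies \eqref{eq:upper}. \qed

\subsection{Proof of Proposition \ref{pr:large}}
\label{app:large}
For a $(D-d)\times d$ matrix $B$, let $L_B=\{(u,Bu):u\in\R^d\}$. We will use the inequalities
\begin{equation}\label{eq:graph}
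\tfrac12\|B-B'\|\le\|P_{L_B}-P_{L_{B'}}\|\le\|B-B'\|,
\end{equation}
where the first one assumes $\|B\|,\|B'\|\le1$. The second holds because $\dist((u,Bu),L_{B'})\le\|(B-B')u\|$. For the first, note that the map $(u,y)\mapsto y-B'u$ vanishes on $L_{B'}$ and has norm at most $\sqrt2$, while $\|(u,Bu)\|\le\sqrt2\|u\|$.

Use the first round for PCA. By Lemma~\ref{lem:window}(b), in coordinates $x=(u,y)$ adapted to the PCA subspace, $L=L_B$ with $\|B\|\le1$. Let $b_i$ denote the rows of $B$, and let $\chi=3(D/m)^{1/d}$. We may assume $\chi\le1$, as otherwise the claim is trivial.

Suppose that each $b_i$ is known to lie in a ball of radius $r$; initially $r=1$. Take a $\chi r$-net of this ball with at most $(3/\chi)^d=m/D$ points. For each net point $b$, average a continuous function $w:\bS\to[0,1]$ that equals $1$ where $|y_i-\langle b,u\rangle|\le\chi r$ and vanishes where $|y_i-\langle b,u\rangle|\ge2\chi r$. All rows are treated in the same round.

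The net point nearest to $b_i$ has $\mu(w)\ge1-\beta$. Select any net point $b$ with this property, and let $z=(-b,e_i)$. Lemma~\ref{lem:window}(a) gives $g\|P_Lz\|^2\le4\chi^2r^2$. Also $\|P_Lz\|\ge\|b-b_i\|/\sqrt2$, since $\langle z,(u,Bu)\rangle=\langle b_i-b,u\rangle$. Hence the new radius is at most $3\chi r/\sqrt g$. Repeating this $T-1$ times and applying \eqref{eq:graph} proves the claim. \qed

\subsection{Preliminaries for the Lower Bounds}
Fix a protocol with $T$ rounds. Let $\eta=\gamma/(20T)$, and let $\sigma$ be the uniform probability measure on $\bS$. We supply averages to the protocol one round at a time.

At any stage, a Borel probability measure $\mu\ge\eta\sigma$ is \emph{consistent} if it reproduces all averages supplied so far. A nonnegative measure $\omega$ is \emph{feasible} if $\omega+\eta\sigma\le\mu$ for some consistent $\mu$. Both classes are convex. Before the first round, every $\omega$ of mass at most $1-\eta$ is feasible.

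To pass from measures to datasets, we use a theorem of Seymour and Zaslavsky \cite{SZ}. It states that if $\Phi$ is a continuous integrable map from a path-connected space to $\R^n$, then its mean under a probability measure of full support equals its unweighted mean over some finite set.

\begin{lemma}\label{lem:finite}
Suppose that after $T$ rounds a feasible measure $\omega$ is supported on $L$, has mass greater than $1-\beta$ and satisfies $\int xx^Td\omega\succeq\lambda'P_L$ for some $\lambda'>\lambda$. Then some dataset that is admissible for $L$ produces exactly the supplied averages.
\end{lemma}

\begin{proof}
Let $\Phi=(\phi_1,\dots,\phi_T)$, and let $\mu\ge\omega+\eta\sigma$ be consistent. The measure $\mu-\omega$ has full support. Hence
\[
z(\omega)=\frac{\mu(\Phi)-\omega(\Phi)}{1-\omega(\bS)}
\]
lies in the relative interior of the convex hull of $\Phi(\bS)$.

Approximate $\omega$ weakly by a finitely supported measure $\omega'$ on $L\cap\bS$ with rational masses. The point $z(\omega')$ lies in the affine hull of $\Phi(\bS)$. For a close enough approximation, it therefore remains in the relative interior, and $\omega'$ retains the mass bound and the covariance bound with $\lambda$.

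A point of the relative interior is the mean of $\Phi$ under a probability measure of full support, obtained by mixing a small multiple of $\sigma$ with finitely many atoms. By \cite{SZ}, $z(\omega')$ is thus the mean of $\Phi$ over a finite set. Give this set total mass $1-\omega'(\bS)$ and add $\omega'$. All masses are rational, so the result is the empirical measure of a multiset. It is admissible for $L$ and its mean of $\Phi$ is $\mu(\Phi)$. By induction on the rounds, the protocol makes the same queries on it and receives the same averages.
\end{proof}

If Lemma~\ref{lem:finite} applies to two subspaces $L$ and $L'$, then the error of the protocol is at least $\frac12\|P_L-P_{L'}\|$.

\subsection{Proof of Proposition \ref{pr:small}}
\label{app:small}
Let $n=d(D-d)$ and $\epsilon=\eta^{mT/n}/2$. By comparing volumes, the unit ball of the spectral norm contains $\epsilon^{-n}$ or more matrices $B$ at mutual distances at least $\epsilon$. We call their graphs $L_B$ candidates. Let $\sigma_L$ be the uniform probability measure on $L\cap\bS$. We maintain that after $t$ rounds, $(1-\eta)^{t+1}\sigma_L$ is feasible for each surviving candidate $L$. Let $\mu_L$ be a consistent measure that shows this.

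Given the next query $\phi$, consider the bounded convex set $Z=\{\mu(\phi):\mu\text{ is consistent}\}\subset\R^m$. Each set
\[
Z_L=(1-\eta)\mu_L(\phi)+\eta Z
\]
lies in $Z$ and occupies at least a fraction $\eta^m$ of its volume, measured in its affine hull. So some point belongs to $Z_L$ for at least a fraction $\eta^m$ of the candidates. Supply this point and keep these candidates. Each of them has a consistent measure of the form $(1-\eta)\mu_L+\eta\mu$, so the invariant is maintained.

After $T$ rounds, at least $\eta^{mT}\epsilon^{-n}\ge2$ candidates survive. Since $(1-\eta)^{T+1}>1-\gamma$, Lemma~\ref{lem:finite} applies to them. By \eqref{eq:graph}, the error is at least $\epsilon/4$. \qed

\subsection{Proof of Theorem \ref{th:lower}}
\label{app:lower}
In this section $c$, $C$ and $C_0$ are positive constants that depend only on $d$. Let $\Omega=S^{d-1}\times\R$, and embed it in $\bS$ by
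\[
(u,y)\mapsto(u,y,0,\dots,0)/\sqrt{1+y^2}.
\]
Queries become bounded continuous functions on $\Omega$, and measures on $\Omega$ are identified with their images. For $b\in\R^d$ and $s\ge0$, let $\nu_{b,s}$ be the law of $(u,\langle b,u\rangle+s\xi)$, where $u$ is uniform on $S^{d-1}$ and $\xi$ is an independent standard normal variable. The measure $\nu_{b,0}$ is supported on the $d$-subspace $L_b=\{(u,\langle b,u\rangle,0,\dots,0):u\in\R^d\}$. Since $\|u\|=1$,
\begin{equation}\label{eq:mart}
\E\,\nu_{b',s'}=\nu_{b,s}\qquad\text{when } s'\le s\text{ and } b'\sim N\big(b,(s^2-s'^2)I\big).
\end{equation}

\subsubsection{Preliminary lemma}
We split the effect of moving $b$ into a high-frequency part, which is small for each fixed function, and a low-frequency part, which has a small density. Let $0<\rho\le\tau\le1/(4\sqrt d)$, and set $\vartheta=\sqrt{1-\tau^2}$ and $\tilde s=2\sqrt d\,\tau$. For a bounded Borel function $f$ on $\Omega$, define
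\[
(Rf)(u,y)=\E f(u,\vartheta y+\tau\xi),\qquad \cH f=(I-R)^df .
\]

\begin{lemma}\label{lem:split}
There is $C_0\ge1$ with the following properties.
\begin{enumerate}
\item[(a)] Let $b'\sim N(0,(1-\rho^2)I)$ and, given $b'$, let $b^*\sim N(b',\rho^2I)$. For every bounded Borel $f$,
\[
\E\Var\big(\nu_{b^*,0}(\cH f)\mid b'\big)\le C_0\,\rho\,\tau^{d-2}\,\nu_{0,1}(f^2).
\]
\item[(b)] Suppose that $\|b'\|\le5\sqrt d$, $\|b'-\tilde b\|\le5\sqrt d\,\tilde s$, $\|b''-b'\|\le5\sqrt d\,\rho$ and $0\le s''\le\rho$. There is a function $h$ with $|h|\le C_0\rho/\tau$ such that, for every bounded Borel $f$,
\[
(\nu_{b'',s''}-\nu_{b',\rho})(f-\cH f)=\nu_{\tilde b,\tilde s}(hf).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Expand $f=\sum_{j\ge0}f_j(u)H_j(y)$ in $L^2(\nu_{0,1})$, where the $H_j$ are the orthonormal Hermite polynomials. The operator $\cH$ multiplies the $j$th term by $(1-\vartheta^j)^d\le\min(1,j\tau^2)^d$. By \eqref{eq:mart}, the map $f\mapsto\nu_{b^*,0}(f)$ is a contraction between the $L^2$ spaces, so we may apply it term by term.

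The function $F_j(b)=\E_uf_j(u)H_j(\langle b,u\rangle)$ belongs to the $j$th Hermite subspace of $L^2(N(0,I))$. For $j\ge1$ and independent uniform $u,u'$,
\[
\E F_j(b^*)^2=\E\,f_j(u)f_j(u')\langle u,u'\rangle^j\le\E|u_1|^j\,\|f_j\|^2\le Cj^{-(d-1)/2}\|f_j\|^2 .
\]
Here we used $2|f_j(u)f_j(u')|\le f_j(u)^2+f_j(u')^2$ and the formula
\[
\E|u_1|^j=\frac{\Gamma(d/2)\,\Gamma((j+1)/2)}{\sqrt\pi\,\Gamma((j+d)/2)},
\]
in which $\Gamma(\cdot)$ is the gamma function. By Mehler's formula, conditioning on $b'$ preserves the orthogonality of the $F_j$ and multiplies the $j$th second moment by $(1-\rho^2)^j$. The left side in (a) is therefore at most
\[
C\sum_{j\ge1}\min(1,j\rho^2)\,\min(1,j\tau^2)^{2d}\,j^{-(d-1)/2}\,\|f_j\|^2 .
\]
Now use $\min(1,j\rho^2)\le\rho\sqrt j$ and $\min(1,j\tau^2)^{2d}\le(j\tau^2)^{(d-2)/2}$.

(b) The operator $I-\cH$ is a linear combination of $R,\dots,R^d$ with binomial coefficients. Also $\nu_{b,s}(R^if)=\nu_{\vartheta^ib,\sqrt v}(f)$, where $v=1-\vartheta^{2i}+\vartheta^{2i}s^2$. For each $1\le i\le d$ and each $u$, we thus compare two normal densities in $y$. Their means differ by at most $C\rho$ and are within $C\tau$ of $\langle\tilde b,u\rangle$. Their variances differ by at most $\rho^2$ and lie in $[\tau^2,(d+1)\tau^2]\subset[\tau^2,\tilde s^2/2]$.

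Let $\tilde p$ be the density of $N(\langle\tilde b,u\rangle,\tilde s^2)$. In this range of parameters, the derivatives of the normal density with respect to its mean and variance are bounded in absolute value by $C\tilde p/\tau$ and $C\tilde p/\tau^2$. Indeed, after scaling by $\tau$ the range is compact, and $\tilde p$ has at least twice the variance. So the two densities differ by at most $C(\rho/\tau)\tilde p$. Summing over $i$ proves (b).
\end{proof}

\subsubsection{Conclusion of Theorem \ref{th:lower}}
Let $M=mT+1$, and choose
\[
\tau=c\,(\eta^2/M^3)^{1/(d-1)},\qquad \rho=\eta\tau/C_0,
\]
where $c$ is small enough that $\tau\le1/(4\sqrt d)$ and $M^3\tau^{d-1}\le\eta^2/80$.

A \emph{state} $(b,s,A,p)$ consists of $b\in\R^d$, $s>0$, an open set $A\subset\Omega$ and a weight $p>0$. We call it \emph{good} if the following two conditions hold.
\begin{enumerate}
\item[(i)] The measure $p\one_A\nu_{b,s}$ is feasible.
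\item[(ii)] For every $s'\in[0,s)$, there is a Borel set of probability at least $0.9$ under $N(b,(s^2-s'^2)I)$ whose elements $b'$ satisfy
\[
p\one_A\nu_{b',s'}\text{ is feasible},\qquad \nu_{b',s'}(A)\ge\nu_{b,s}(A)-2\eta,\qquad \|b'-b\|\le5\sqrt d\,s .
\]
\end{enumerate}
Before the first round, $(0,s_0,\Omega,1-\eta)$ is good, where $s_0=\gamma/(100\sqrt d)$.

Suppose that $(b,s,A,p)$ is good with $\nu_{b,s}(A)>0$, and that the protocol makes its next query. Steps 1--3 produce an answer, after which some state $(b',\rho s,A',(1-2\eta)p)$ is good and
\begin{equation}\label{eq:step}
\|b'-b\|\le5\sqrt d\,s,\qquad \nu_{b',\rho s}(A')\ge\nu_{b,s}(A)-6\eta .
\end{equation}
By the substitution $y\mapsto(y-\langle b,u\rangle)/s$, we may assume $b=0$ and $s=1$. Write $\nu=\nu_{0,1}$.

\textit{Step 1:} \textbf{Removing points where the queries are large.} Let $V$ be the span of the constant function and the coordinates of all queries so far, including the new one. Then $\dim V\le M$. Since $A$ is open and $\nu$ has full support, $\|\phi\|_1=\int_A|\phi|\,d\nu$ is a norm on the restrictions of $V$ to $A$. By Auerbach's lemma, this space has a basis $\{\varphi_j\}$ such that $\|\varphi_j\|_1=1$ and the coefficients of any $\phi$ are at most $\|\phi\|_1$ in absolute value. Define the open set
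\[
A'=\Big\{x\in A:\sum_j|\varphi_j(x)|<M/\eta\Big\}.
\]
Then $\nu(A\setminus A')\le\eta$ and $\sum_j\nu(\one_{A'}\varphi_j^2)\le M^2/\eta$. With $b',b^*$ as in Lemma~\ref{lem:split}(a), let
\[
Y(b')=M\sum_j\Var\big(\nu_{b^*,0}(\cH(\one_{A'}\varphi_j))\mid b'\big).
\]
The lemma gives $\E Y\le C_0\rho\tau^{d-2}M^3/\eta=M^3\tau^{d-1}\le\eta^2/80$.

\textit{Step 2:} \textbf{Answering the query.} Draw $\tilde b\sim N(0,(1-\tilde s^2)I)$ and then $b'\sim N(\tilde b,(\tilde s^2-\rho^2)I)$, so that $b'\sim N(0,(1-\rho^2)I)$. Write $\tilde\nu=\nu_{\tilde b,\tilde s}$ and $\nu'=\nu_{b',\rho}$. We require that $\tilde b$ and $b'$ belong to the sets in (ii) for the scales $\tilde s$ and $\rho$, respectively, and that
\[
\|b'-\tilde b\|\le5\sqrt d\,\tilde s,\qquad \nu'(A\setminus A')\le4\eta,\qquad Y(b')\le\eta^2/20 .
\]
By Markov's inequality and \eqref{eq:mart}, the five failure probabilities sum to at most $0.1+0.1+0.04+0.25+0.25<1$. Fix a pair $(\tilde b,b')$ that meets all requirements. Then \eqref{eq:step} holds.

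The measures $p\one_A\nu$, $p\one_A\tilde\nu$ and $p\one_A\nu'$ are feasible. By convexity, some consistent $\mu$ satisfies
\begin{equation}\label{eq:mix}
\mu\ge\eta\sigma+p\one_A\big(\eta\nu+\eta\tilde\nu+(1-2\eta)\nu'\big).
\end{equation}
We supply the average of the new query under $\mu$. Thus $\mu$ remains consistent, and (i) holds for the new state.

\textit{Step 3:} \textbf{Moving the inliers without changing any average.} Fix $s''\in[0,\rho)$, draw $b''\sim N(b',(\rho^2-s''^2)I)$ and write $\nu''=\nu_{b'',s''}$. For $\phi\in V$, let
\[
\Delta(\phi)=(\nu''-\nu')\big(\cH(\one_{A'}\phi)\big).
\]
This is a linear functional of the restriction of $\phi$ to $A$. Let $b^*\sim N(b'',s''^2I)$ given $b''$. By \eqref{eq:mart}, $\nu''(f)$ is the conditional expectation of $\nu_{b^*,0}(f)$ given $b''$, and $\nu'(f)$ is its mean. The inequalities of Cauchy--Schwarz and Jensen then give
\[
\E\Big(\sum_j|\Delta(\varphi_j)|\Big)^2\le Y(b')\le\eta^2/20 .
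\]
So with probability at least $1-0.05-0.04>0.9$, we have both $\sum_j|\Delta(\varphi_j)|\le\eta$ and $\|b''-b'\|\le5\sqrt d\,\rho$. Fix such a $b''$.

By the choice of the basis, $|\Delta(\phi)|\le\eta\|\phi\|_1$ on $V$. The Hahn--Banach theorem yields a function $h_1$ with $|h_1|\le\eta$ and $\Delta(\phi)=\int_Ah_1\phi\,d\nu$ for $\phi\in V$. Lemma~\ref{lem:split}(b) yields a function $h_2$ with $|h_2|\le C_0\rho/\tau=\eta$ that accounts for the remaining part. Therefore, the signed measure
\[
\pi=\one_{A'}(\nu''-\nu')-\one_Ah_1\nu-\one_{A'}h_2\tilde\nu
\]
integrates every $\phi\in V$ to zero. Taking $\phi=1$ shows that $\nu''(A')\ge\nu'(A')-2\eta$.

The measure $\mu''=\mu+(1-2\eta)p\,\pi$ has total mass $1$ and reproduces all averages, including the new one. By \eqref{eq:mix} and the bounds on $h_1$ and $h_2$,
\[
\mu''\ge\eta\sigma+(1-2\eta)p\,\one_{A'}\nu''.
\]
This proves (ii) for the new state.

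\textit{Step 4:} \textbf{Two indistinguishable datasets.} After $T$ rounds we have a good state $(b_T,s_T,A,p)$ with
\[
s_T=s_0\rho^T,\qquad p\ge1-(2T+1)\eta,\qquad \nu_{b_T,s_T}(A)\ge1-6T\eta .
\]
Apply (ii) with $s'=0$, and let $b$ be any element of the resulting set. The measure $\omega=p\one_A\nu_{b,0}$ is feasible and is supported on $L_b$. Its mass is at least $1-(8T+3)\eta\ge1-0.55\gamma$. Also $\|b\|\le10\sqrt d\,s_0=\gamma/10$, because $\rho\le1/2$.

We have $\int xx^Td\nu_{b,0}\succeq P_{L_b}/(d(1+\|b\|^2))$, and $\omega$ is obtained from $\nu_{b,0}$ by removing mass at most $0.55\gamma$. Hence
\[
\int xx^Td\omega\succeq(1/d-0.56\gamma)P_{L_b},
\]
and Lemma~\ref{lem:finite} applies to $L_b$.

A set of probability $0.9$ under $N(b_T,s_T^2I)$ contains two points at distance at least $s_T$. By \eqref{eq:graph}, the error of the protocol is at least $s_0\rho^T/4$. Finally, $\eta=\gamma/(20T)$ and $M\le2mT$ give
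\[
\rho\ge c\,\gamma^3\,T^{-(d+4)/(d-1)}\,m^{-3/(d-1)},
\]
which proves the theorem. \qed

\subsection{Proof of Theorem \ref{th:main}}
\label{app:main}
Let $\ell=\log(1/\epsilon)$ and $\Lambda=\log\ell+d^{-1}\log m$. Throughout, $\ell$ is large in terms of $D$, $\beta$ and $\lambda$.

For the lower bound, let $T=T^*(\epsilon,m)$. Clearly $T\ge1$. Theorem~\ref{th:lower} gives
\[
\ell\le T\big(\log(1/(c_d\gamma^4))+6\log T+6d^{-1}\log m\big).
\]
Considering the cases $T\le\ell$ and $T>\ell$, we obtain $T\ge\ell/(7\Lambda)$. Proposition~\ref{pr:small} and $d(D-d)\ge dD/2$ give
\[
\ell\le\log8+\frac{2mT}{dD}\log(20T/\gamma).
\]
Considering the cases $T\le dD\ell$ and $T>dD\ell$, we obtain $T\ge dD\ell/(6m\Lambda)$. These three bounds imply the claimed one.

For the upper bound, first let $m\le\ell^d$, so that $\Lambda\le2\log\ell$. By \eqref{eq:upper}, $(1+o(1))\ell/\log\ell$ rounds of size $dD$ suffice. Each of them can be split into $\lceil dD/m\rceil$ rounds of size $m$. Next let $m>\ell^d$, so that $\Lambda\le2d^{-1}\log m$. Proposition~\ref{pr:large} then gives error at most $\sqrt D\,m^{-(T-1)/(2d)}$, so $2+8\ell/\Lambda$ rounds suffice.

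For fixed $m$, Theorem~\ref{th:lower} gives $\ell\le\big(\frac{d+4}{d-1}+o(1)\big)T\log T$. Together with \eqref{eq:upper}, this proves \eqref{eq:const}. \qed

\end{document}
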